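# Local Equilibria of Sinkhorn Distributionally Robust Optimization Are as Hard to Find as Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling methods for Sinkhorn distributionally robust optimization (DRO) alternate between a gradient step on the decision and a Langevin step on the adversary's distribution. Their guarantees involve a log-Sobolev constant that can be exponentially small. We ask whether this dependence disappears if one settles for a *local equilibrium*: a decision that is stationary for the current distribution, together with a distribution of small Fisher divergence from the worst case. Either condition alone can be met with polynomially many queries, and we show that both can be met when the loss is convex in the decision. For nonconvex losses, the relaxation saves at most polynomial factors. With penalty $\lambda$ and entropic regularization $\epsilon$, the query complexity at inverse-polynomial tolerance is $\exp(B/(\lambda\epsilon))$ for losses of oscillation $B$ and $\exp(M^2/(8\lambda^2\epsilon))$ for $M$-Lipschitz losses, up to such factors. These costs also suffice to find a stationary point against the exact worst-case distribution. The same construction gives an exponential lower bound for unregularized min-max problems in which the maximizer may randomize.

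## 1 Introduction

Distributionally robust optimization chooses a decision that performs well against an adversarial change in the data distribution. In Sinkhorn DRO [2], the adversary pays an entropy-regularized transport cost. Its best response is a mixture of Gibbs measures, one for each data point, so the inner problem is a sampling problem.

Wang [1] uses this structure to design double-loop and single-loop Langevin algorithms. They do not need the strong concavity that is usually imposed in Wasserstein DRO [4]. They need a log-Sobolev inequality (LSI), which [1, Proposition 3.3] provides for bounded losses and for Lipschitz losses. In both classes the LSI constant can be exponentially small in $1/\epsilon$.

In the single-loop analysis, the main use of the LSI is to convert Fisher divergence, which Langevin dynamics dissipates, into KL divergence. For a fixed target, small Fisher divergence is attainable in polynomial time without any LSI [5]. For a fixed distribution, a small gradient is attainable in polynomial time without convexity [20]. This suggests the following question:

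> *Without a log-Sobolev inequality, can one efficiently reach a state in which the decision and the sampler have both nearly stopped moving?*

We call such a state a local equilibrium. Our answer has three parts.

**Convex Losses.** If the loss is convex in the decision, polynomially many queries suffice (Theorem 3.1). The algorithm alternates the same two kinds of steps as [1], but the decision is the fast variable and the sampler is the slow one.

**Tight Bounds for Nonconvex Losses.** Our main result is a negative answer in general. For each of the two classes of losses above, we determine the query complexity up to polynomial factors (Theorem 4.5 and Corollary 4.6). The lower bound holds for every randomized algorithm, with one data point and in polynomial dimension. It holds even if the algorithm outputs only the decision.

**Min-Max Problems with a Randomizing Adversary.** Without entropy, the construction shows that first-order min-max stationarity requires exponentially many queries even when the maximizer may mix arbitrarily over its stationary points (Theorem 4.4).

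### 1.1 Related Literature

**Algorithms for Sinkhorn DRO.** The dual formulation is due to Wang, Gao and Xie [2]. The Langevin guarantees of [1] and of Xu and Zhu [3] assume an LSI and concern the exact worst-case distribution. We are not aware of an earlier study of the complexity of local equilibria in this model.

**Non-Log-Concave Sampling.** Balasubramanian et al. [5] proposed Fisher divergence as a notion of stationarity for sampling. See [6] for polynomial lower bounds and [7] for improved algorithms. Sampling in total variation is exponentially hard because a mode can be hidden [8]. For an $L$-Lipschitz tilt of a Gaussian, the sharp cost is of order $(1+L)e^{L^2/8}$ [9], so the constant $1/8$ is known for sampling. These lower bounds do not apply to our problem, since a distribution that omits a hidden mode can have tiny Fisher divergence. We must make *every* reweighting of the modes fail.

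**Min-Max Optimization.** Daskalakis, Skoulakis and Zampetakis [10] proved hardness of min-max stationarity under coupled constraints. For product constraints, PPAD-hardness and an exponential query lower bound were obtained in [11, 12]. These are the closest results to ours. They concern a single adversarial point. Allowing a distribution creates more solutions, because the decision gradients at different points can cancel. Mangoubi and Vishnoi [13] obtain tractability for a different relaxation, in which the adversary is restricted to greedy paths.

**Techniques.** Hiding random directions behind a radial retraction and a penalty follows Carmon et al. [14]. Our recursive encoding of a long search was suggested by Savitch's theorem [15] and by Buss's conservation theorem in bounded arithmetic [16]. Related encodings appear in hardness results for local search [17]. The convex case combines the interpolation argument of [19, 5] with a two-time-scale argument of the kind used in [18].

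### 1.2 Notations

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We write $\phi$ and $\Psi$ for the density and upper tail of a standard normal variable. Norms are Euclidean or operator norms. The Fisher divergence is
$$\mathrm{FD}(\nu\|\pi)=\mathbb E_\nu\|\nabla\log(d\nu/d\pi)\|^2,$$
and it is infinite unless $\sqrt{d\nu/d\pi}\in H^1(\pi)$.

### 1.3 Organizations

Section 2 defines local equilibria. Section 3 treats convex losses, Section 4 gives the lower bounds and the matching upper bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 Setup of Local Equilibria

Fix data $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$, a loss $f_\theta(z)$ with $\theta\in\mathbb R^{d_\theta}$, and $\lambda,\epsilon>0$. We use the standardized variables
$$g_i(\theta,y)=\frac{f_\theta(x^{(i)}+\sqrt\epsilon\,y)}{\lambda\epsilon},\qquad \pi_{\theta,i}\propto e^{g_i(\theta,\cdot)}\gamma,\qquad \Phi(\theta)=\frac1n\sum_{i=1}^n\log\int e^{g_i(\theta,\cdot)}\,d\gamma .$$
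By [2], the penalized Sinkhorn DRO objective is $\lambda\epsilon\Phi$ plus a constant, and $\pi_{\theta,i}$ is the worst-case distribution around the $i$-th data point. The hypergradient used in [1] is $\lambda\epsilon$ times
$$\nabla\Phi(\theta)=\frac1n\sum_i\mathbb E_{\pi_{\theta,i}}\nabla_\theta g_i(\theta,\cdot).$$

**Definition 2.1 (Local Equilibrium).** Let $0<\varrho\le1$. A tuple $(\theta,\nu_1,\dots,\nu_n)$ is a *$\varrho$-local equilibrium* if
$$\Big\|\frac1n\sum_i\mathbb E_{\nu_i}\nabla_\theta g_i(\theta,\cdot)\Big\|\le\varrho,\qquad \frac1n\sum_i\mathrm{FD}(\nu_i\|\pi_{\theta,i})\le\varrho^2. \tag{1}$$
A decision $\theta$ is *locally $\varrho$-stationary* if such probability measures $\nu_i$ exist.

The two residuals in (1) measure how fast the decision and the distributions move under mean-field descent-ascent in continuous time. If $\|\nabla\Phi(\theta)\|\le\varrho$, then $\theta$ is locally $\varrho$-stationary, with $\nu_i=\pi_{\theta,i}$.

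**Definition 2.2 (Regular Loss).** For $Q\ge2$, a loss is *$Q$-regular* if $d,d_\theta\le Q$ and each $g_i$ is $C^2$ with
$$g_i\ge0,\qquad g_i(0,0)\le Q,\qquad \|\nabla g_i\|\le Q,\qquad \|\nabla^2g_i\|\le Q .$$
The derivatives are taken jointly in $(\theta,y)$.

Such losses meet the smoothness and variance assumptions of [1]. The two conditions in [1, Proposition 3.3] say that, for each fixed $\theta$, the function $f_\theta$ has oscillation at most $B$ or is $M$-Lipschitz. For $g_i(\theta,\cdot)$, the corresponding constants are
$$H=\frac{B}{\lambda\epsilon}\qquad\text{and}\qquad L=\frac{M}{\lambda\sqrt\epsilon}. \tag{2}$$

Our algorithms query values and gradients. In the lower bounds, a query returns the germ of the loss at the query point, which includes all derivatives.

## 3 Iterative Sampling Algorithm for Convex Losses

Given decisions $\theta_0,\theta_1,\dots$ and a stepsize $\tau\le1$, a particle for data point $i$ starts at $Y_0\sim\gamma$. For $k\tau\le t\le(k+1)\tau$ it follows
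$$Y_t=Y_{k\tau}+(t-k\tau)\big(\nabla_yg_i(\theta_k,Y_{k\tau})-Y_{k\tau}\big)+\sqrt2\,(\mathbf W_t-\mathbf W_{k\tau}), \tag{3}$$
where $\mathbf W$ is a Brownian motion. Let $\nu_{t,i}$ be its law, with the decisions held fixed.

**Algorithm 1 (Fast Decision, Slow Sampler).** Set $\theta_0=0$, $\beta=\varrho^2/(24Q^2)$, $\eta=1/(Q+1)$ and $T=\lceil\tau^{-2}\rceil$. For $k=0,\dots,T-1$:

1. Draw $\lceil Q^2\tau^{-2}\rceil$ fresh independent pairs $(i,Y)$, with $i$ uniform and $Y\sim\nu_{(k+1)\tau,i}$, by running (3) from time zero.
2. Let $v_k$ be the average of $\nabla_\theta g_i(\theta_k,Y)$ over these pairs.
3. Set $\theta_{k+1}=\theta_k-\eta(v_k+\beta\theta_k)$.

Draw $t$ uniformly from $[0,T\tau)$. Output $\theta_{\lfloor t/\tau\rfloor}$ and the samplers (3) for $\nu_{t,1},\dots,\nu_{t,n}$.

### 3.1 Convergence Analysis of Algorithm 1

The decision stays close to a best response, so its updates undo little of the sampler's progress. Appendix A turns this observation into the following bound.

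**Theorem 3.1 (Complexity for Convex Losses).** *There is an absolute constant $c$ with the following property. Suppose the loss is $Q$-regular and convex in $\theta$, and let $\tau=(\varrho/Q)^c$. Then Algorithm 1 outputs a $\varrho$-local equilibrium with probability at least $9/10$, using $(Q/\varrho)^{O(1)}$ gradient queries.*

## 4 Query Complexity for Nonconvex Losses

We take $n=1$. The worst-case distribution will be a mixture of a base component and several *wells*. Each well can be moved between a hidden position and an open position, where it overlaps the base.

A distribution of small Fisher divergence may reweight hidden wells freely. However, it cannot underweight an open well relative to the base, and moving a well exerts almost no force on the decision. We choose the masses so that, under all such weights, some force remains until an exponentially long search is complete.

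### 4.1 A Binary Counter

Fix a smooth nondecreasing function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$ and $s'\le2$. For $R\ge1$, define
$$\Pi_R(a)=\frac a{\|a\|}\int_0^{\|a\|}\big(1-s(x-R)\big)\,dx .$$
This map is the identity on the ball of radius $R$, and its values have norm at most $R+1$. Its Jacobian is symmetric with eigenvalues in $[0,1]$, and its second derivative is bounded by an absolute constant.

Take a complete binary tree with $D$ levels, and put $d_0=288D$. Each node $\sigma$ has two *keys*: a unit vector $w_\sigma\in\mathbb R^{d_0}$, and a unit vector $u_\sigma$ that locates its well. All keys are independent and uniform.

A decision $\theta=(a_1,\dots,a_D)\in(\mathbb R^{d_0})^D$ selects a path $\sigma_1,\dots,\sigma_D$ from the root. At level $k$, put
$$\alpha_k=\langle w_{\sigma_k},\Pi_{11}(a_k)\rangle\in[-12,12].$$
The path *turns left* at $\sigma_k$ if $\alpha_k\le7/2$ and *turns right* otherwise. We use these terms at level $D$ as well.

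For a parameter $H\ge1$, set $A=2D+1$ and
$$\omega(x)=s(x-2)-s(x-4),\qquad \chi(x)=s(x-2)-s(x-5),$$
$$b(x)=\frac{7-x}5\big(s(x-2)-s(x-6)\big),\qquad \Xi(t)=A\int_0^t\frac{e^{Hs(x)}-1}{e^H-1}\,dx .$$
The *base mass* is $h=h_1$, where $h_{D+1}=1$ and
$$h_k=(1-\chi(\alpha_k))\,h_{k+1}+\chi(\alpha_k)(D-k+1)+b(\alpha_k).$$
The *mass* of the well at level $k$ is
$$m_k=\Xi(t_k),\qquad t_k=4-\alpha_k-16\sum_{j<k}\omega(\alpha_j),$$
and its *position* is
$$c_k=\big(1-s(\alpha_k-1)\big)\Big(1-\prod_{j>k}s(\alpha_j-5)\Big).$$
The well is open if $c_k=0$ and hidden if $c_k=1$. Given smooth well shapes $K_k\ge0$, to be chosen later, define
$$p(\theta,y)=h+\sum_{k=1}^Dm_k\,K_k(c_k,u_{\sigma_k},y). \tag{4}$$

The table shows what happens as $\alpha_k$ increases.

| Range of $\alpha_k$ | Effect |
|---|---|
| $\le1$ | Well $k$ stays hidden until all deeper levels are about to finish. |
| $[1,2]$ | Well $k$ opens regardless of the deeper levels. |
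| $[2,3]$ | Deeper wells vanish. The base mass rises, but well $k$ loses mass faster. |
| $[3,4]$ | Well $k$ runs out, and the path switches to the right child. |
| $[4,5]$ | The wells of the right subtree are created. |
| $[5,6]$ | The base mass falls and comes under the control of the right subtree. |
| $\ge6$ | Level $k$ is finished. |

### 4.2 Analysis of the Counter

Write $\partial_k=\partial/\partial\alpha_k$. The next three lemmas, and the theorems that follow, are proved in Appendix B.

**Lemma 4.1 (Gluing).** *Near any decision $\theta$, the function $p$ is given by (4) with the path frozen at that of $\theta$. In particular, $p$ is smooth.*

**Lemma 4.2 (No Early Equilibrium).** *Let $\delta=10^{-4}D^{-3}$. Suppose $\varphi_0,\dots,\varphi_D\ge0$ satisfy*

*(I) $\varphi_0h+\sum_j\varphi_jm_j\ge1$;*

*(II) $\varphi_k\ge\varphi_0-\delta$ whenever $c_k=0$;*

*(III) $F_k:=\varphi_0\,\partial_kh+\sum_j\varphi_j\,\partial_km_j\ge-\delta$ for every $k$.*

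*Then $\alpha_k\ge6$ for every $k$.*

**Lemma 4.3 (One Node per Query).** *Suppose that, for each $k$ and each admissible query point $y$, the function $K_k(1,u,\cdot)$ vanishes near $y$ with probability at least $1-q$ over $u$. Then an algorithm making $N<2^{D-1}$ queries to $p$ outputs a decision with $\alpha_1\ge6$ with probability at most $(N+1)D(q+e^{-D})$.*

### 4.3 Complexity Bounds

We begin with the unregularized problem, where the wells are simplest. Let $\mathcal X$ be the product of $D$ centered balls of radius $10$ in $\mathbb R^{d_0}$.

**Theorem 4.4 (Min-Max with a Randomizing Adversary).** *Let $D\ge20$ and $\varrho=(4\cdot10^4D^3)^{-1}$. There is a family of smooth payoffs $p$ on $\mathcal X\times\mathcal X$, with values, gradients and Hessians bounded by $D^{O(1)}$, for which the following holds. Call $\theta\in\mathcal X$ a solution if some distribution $\nu$ on $\mathcal X$ satisfies*
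$$\max_{\theta'\in\mathcal X}\big\langle\mathbb E_\nu\nabla_\theta p(\theta,z),\theta-\theta'\big\rangle\le\varrho,\qquad \mathbb E_\nu\max_{z'\in\mathcal X}\big\langle\nabla_zp(\theta,z),z'-z\big\rangle\le\varrho. \tag{5}$$
*For every randomized algorithm making fewer than $2^{D-1}$ queries, there is a member of the family on which it outputs a solution with probability at most $1/10$.*

Taking $f_\theta(z)=p(\theta,z)+\frac\lambda2\|z-x^{(1)}\|^2$ makes this a statement about penalized Wasserstein DRO with support $\mathcal X$. Restricting $\nu$ to point masses gives the usual first-order min-max problem.

With entropy, the wells must carry substantial probability while remaining as hard to find as the class of losses permits. This gives our main result.

**Theorem 4.5 (Lower Bound for Sinkhorn DRO).** *There is an absolute constant $C$ with the following property. Let $L\ge2$ and $0<H\le L^2/2$, and put*
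$$Q=L^C,\qquad \mathcal E=\frac12\Big(\sqrt{2H}-\frac HL\Big)^2 .$$
*There is a family of smooth $Q$-regular losses $g$, with $n=1$, such that every $g(\theta,\cdot)$ is $L$-Lipschitz and has oscillation at most $H$. For every randomized algorithm making at most $e^{\mathcal E}/Q-1$ queries, there is a member of the family on which it outputs a locally $1/Q$-stationary decision with probability at most $1/10$.*

**Corollary 4.6 (Tight Complexity).** *Consider $Q$-regular losses, tolerance $\varrho=1/Q$ and success probability $2/3$. The query complexity of finding a locally $\varrho$-stationary decision is*

*(I) $\exp(H+O(\log H))$ for losses of oscillation at most $H$ in $y$, where $H\ge2$ and $Q=H^{2C}$;*

*(II) $\exp(L^2/8+O(\log L))$ for losses that are $L$-Lipschitz in $y$, where $L\ge2$ and $Q=L^C$.*

*Both statements also hold for finding $\theta$ with $\|\nabla\Phi(\theta)\|\le\varrho$.*

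By (2), the exponents are $B/(\lambda\epsilon)$ and $M^2/(8\lambda^2\epsilon)$.

**Remark 4.7 (Comparison with [1]).** Theorem 4.5 covers every finite-particle implementation of the algorithms in [1], with any stepsizes and momentum. It is consistent with their guarantees, which depend on the LSI constant. It shows that exponential dependence on $1/\epsilon$ persists even when the goal is weakened to (1).

**Remark 4.8 (Scope).** The hard losses grow linearly in $\|\theta\|$, through a penalty that plays the role of a constraint. Their oscillation is bounded for each fixed $\theta$, as in [1]. Their dimensions and smoothness constants, and the inverse tolerance, grow polynomially in $1/\epsilon$.

## 5 Conclusion

We studied what iterative sampling can achieve for Sinkhorn DRO without a mixing assumption. For convex losses, local equilibria have polynomial query complexity. For nonconvex losses, they cost as much as true stationary points, up to polynomial factors.

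Two questions remain open. We have not determined the exponent when the smoothness constant stays fixed as $\epsilon\to0$. We also do not know the exact complexity class of (5) when the payoff is given by a circuit and $\nu$ must be output as well.

## References

[1] J. Wang. Iterative sampling methods for Sinkhorn distributionally robust optimization. arXiv:2512.12550, 2025.

[2] J. Wang, R. Gao, Y. Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926, 2021.

[3] Z. Xu, J.-J. Zhu. Gradient flow sampler-based distributionally robust optimization. arXiv:2510.25956, 2025.

[4] A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR, 2018.

[5] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

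[6] S. Chewi, P. Gerber, H. Lee, C. Lu. Fisher information lower bounds for sampling. ALT, 2023.

[7] S. Chewi, A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859, 2026.

[8] Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.

[9] The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

[10] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.

[11] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. Preprint, 2026.

[12] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. Preprint, 2026.

[13] O. Mangoubi, N. K. Vishnoi. Greedy adversarial equilibrium: an efficient alternative to nonconvex-nonconcave min-max optimization. STOC, 2021.

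[14] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[15] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. JCSS, 1970.

[16] S. R. Buss. Axiomatizations and conservation results for fragments of bounded arithmetic. Contemporary Mathematics 106, 1990.

[17] P. Hubáček, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA, 2017.

[18] T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

[19] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.

[20] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.

[21] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

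[22] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## A Proofs of Technical Results in Section 3

**Proof of Theorem 3.1.** Below, $P$ denotes a quantity bounded by a fixed power of $Q/\varrho$. It is independent of $\tau$ and may change from line to line. Write $\nu_t=(\nu_{t,i})_i$.

Unrolling (3) shows that $Y_{k\tau}$ is a vector of norm at most $Q$ plus a centered Gaussian of covariance at most $2I$. Hence
$$\|Y_{k\tau}\|_{L^2}\le2Q,\qquad \mathbb E\,g_i(0,Y_{k\tau})\le3Q^2. \tag{6}$$
Define
$$\begin{aligned}\mathcal A(\theta,\nu)&=\frac\beta2\|\theta\|^2+\frac1n\sum_i\big[\mathbb E_{\nu_i}g_i(\theta,\cdot)-\mathrm{KL}(\nu_i\|\gamma)\big]\\&=\frac\beta2\|\theta\|^2+\Phi(\theta)-\frac1n\sum_i\mathrm{KL}(\nu_i\|\pi_{\theta,i}).\end{aligned}$$
With $t$ ranging over $[k\tau,(k+1)\tau]$, put
$$I_k=\int\frac1n\sum_i\mathrm{FD}(\nu_{t,i}\|\pi_{\theta_k,i})\,dt,\qquad G_k=\|\nabla_\theta\mathcal A(\theta_k,\nu_{k\tau})\|,$$
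$$\Delta_k=\sup_t\|\nabla_\theta\mathcal A(\theta_k,\nu_t)-\nabla_\theta\mathcal A(\theta_k,\nu_{k\tau})\|.$$

*The Langevin step.* Fix $i$, and let $U(y)=\|y\|^2/2-g_i(\theta_k,y)$. The interpolation identity of [19, 5] is
$$\partial_t\nu_{t,i}=\operatorname{div}\Big(\nu_{t,i}\Big[\nabla\log\frac{\nu_{t,i}}{\pi_{\theta_k,i}}+e_t\Big]\Big),\qquad e_t(y)=\mathbb E[\nabla U(Y_{k\tau})-\nabla U(Y_t)\mid Y_t=y].$$
By (6) and smoothness, $\mathbb E\|e_t(Y_t)\|^2\le P\tau$. Thus the time derivative of the KL divergence is at most $-\frac12\mathrm{FD}+P\tau$. The time derivative of $\mathbb E_{\nu_{t,i}}\nabla_\theta g_i(\theta_k,\cdot)$ has norm at most $Q(\sqrt{\mathrm{FD}}+\sqrt{P\tau})$. Averaging over $i$ and integrating gives
$$\mathcal A(\theta_k,\nu_{(k+1)\tau})-\mathcal A(\theta_k,\nu_{k\tau})\ge\tfrac12I_k-P\tau^2,\qquad \Delta_k^2\le P\tau(I_k+\tau^2). \tag{7}$$

*The decision step.* Let $\xi_k$ be the sampling error in $v_k$, so $\mathbb E\|\xi_k\|^2\le\tau^2$. The Hessian of $\mathcal A(\cdot,\nu)$ lies between $\beta I$ and $\eta^{-1}I$. Therefore
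$$G_{k+1}\le(1-\eta\beta)G_k+\Delta_k+\|\xi_k\|.$$
Since $G_0\le Q$, Young's convolution inequality yields
$$\sum_{k\le T}G_k^2\le P\Big(1+\sum_{k<T}\big(\Delta_k^2+\|\xi_k\|^2\big)\Big). \tag{8}$$
By convexity, the decision step lowers $\mathcal A$ by at most $(G_k+\Delta_k+\|\xi_k\|)^2$.

*Summation.* We have $\mathcal A(\theta_0,\nu_0)\ge0$. Strong convexity and (6) give $\mathcal A(\theta_T,\nu_{T\tau})\le3Q^2+G_T^2/(2\beta)$. Telescoping, and using (7) and (8), we obtain
$$\sum_kI_k\le P\Big(1+\sum_k\|\xi_k\|^2+\tau\sum_kI_k\Big).$$
For $\tau\le1/(2P)$, it follows that $\mathbb E\sum_kI_k\le P$, and then $\mathbb E\sum_k(G_k^2+\Delta_k^2)\le P$. At the random output time, the expected Fisher divergence is therefore at most $P\tau$, and $\mathbb E(G_k^2+\Delta_k^2)\le P\tau^2$.

Let $\theta^*$ minimize $\mathcal A(\cdot,\nu_{k\tau})$. By (6) and $g_i\ge0$, we have $\frac\beta2\|\theta^*\|^2\le3Q^2$. Hence $\beta\|\theta_k\|\le G_k+\varrho/2$, and the first residual in (1) is at most $2G_k+\Delta_k+\varrho/2$. For large $c$, Markov's inequality gives the success probability. The query count is $O(Q^2\tau^{-6})$. ∎

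## B Proofs of Technical Results in Section 4

We first record some consequences of the definitions. Induction gives $1\le h_k\le D-k+2$. Also,
$$\partial_kh=\prod_{j<k}\big(1-\chi(\alpha_j)\big)\cdot\big[\chi'(\alpha_k)(D-k+1-h_{k+1})+b'(\alpha_k)\big]\le2D. \tag{9}$$
The function $\Xi$ is convex, vanishes on $(-\infty,0]$, and has slope $A$ on $[1,\infty)$. Since $t_k\le16$,
$$m_k\le16\,\Xi'(t_k)\le16A. \tag{10}$$
The first and second partial derivatives of $h$, $t_k$ and $c_k$ are $O(D)$. None of $h$, $m_j$, $c_j$ depends on $\alpha_k$ in the range $\alpha_k\ge7$.

**Proof of Lemma 4.1.** If no $\alpha_j$ equals $7/2$, the path is locally constant. Otherwise, let $j$ be the first such level. Then $\sigma_1,\dots,\sigma_j$ are locally constant. While $\alpha_j\in(3,4)$, the following hold:

- $h$ does not depend on deeper levels, because $\chi(\alpha_j)=1$.
- $m_k=0$ for $k>j$, because $\omega(\alpha_j)=1$.
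- $c_j=0$, and $c_k=1-s(\alpha_k-1)$ for $k<j$.

So (4) does not involve the path below level $j$. ∎

**Proof of Lemma 4.2.** Put $x_j=\varphi_j\Xi'(t_j)\ge0$. Then
$$F_k=\varphi_0\,\partial_kh-x_k-16\,\omega'(\alpha_k)\sum_{j>k}x_j .$$
If $\alpha_j\ge4$, then $x_j=0$. If $\alpha_j<4$, then $\omega'(\alpha_j)\ge0$. In both cases, (III) gives
$$x_j\le\delta+\varphi_0\max\{\partial_jh,0\}\le\delta+2D\varphi_0. \tag{11}$$

Suppose some $\alpha_j$ is below $6$. Let $k$ be the first level with $\alpha_k\in(2,6)$, if there is one. Otherwise, let $k$ be the last level with $\alpha_k\le2$. In either case, $\omega(\alpha_j)=\chi(\alpha_j)=0$ for all $j<k$.

*Case $\alpha_k\le3$.* Either $\alpha_k>2$, or $\alpha_j\ge6$ for all $j>k$. Hence $c_k=0$. Since $t_k\ge1$, condition (II) gives $x_k=A\varphi_k\ge A(\varphi_0-\delta)$. Comparing with (11), we get $\varphi_0\le(2D+2)\delta$.

*Case $3<\alpha_k<6$.* Here $\chi'(\alpha_k)\le0$ and $b'(\alpha_k)=-1/5$, so $\partial_kh\le-1/5$ by (9). If $\omega'(\alpha_k)\ne0$, then $\alpha_k\in(4,5)$ and $\chi(\alpha_k)=1$. In that event, $\partial_jh=0$ and $x_j\le\delta$ for all $j>k$. Whether or not $\omega'(\alpha_k)$ vanishes, we obtain
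$$-\delta\le F_k\le-\varphi_0/5+32D\delta.$$

In both cases $\varphi_0\le165D\delta$. Now (10) and (11) give
$$\varphi_0h+\sum_j\varphi_jm_j\le2D\varphi_0+16D(\delta+2D\varphi_0)\le6000D^3\delta<1,$$
which contradicts (I). ∎

**Proof of Lemma 4.3.** Number the nodes from $1$ in symmetric order: left subtree, node, right subtree. The root has number $2^{D-1}$. If a path makes its last left turn at a node $\sigma>1$, then it makes its last right turn at $\sigma-1$.

Consider a simulated run in which query $t$ is answered by (4) after setting $w_\sigma=0$ and deleting the well of every node $\sigma>t$. The $t$-th query $(\theta,y)$ of this run depends only on the algorithm's randomness and the keys of nodes below $t$.

Let $\Gamma_t$ be the path that follows the true rule at nodes below $t$ and turns left at all other nodes. Call the query *lucky* if some node $\sigma\ge t$ on $\Gamma_t$, at level $k$, satisfies one of the following:

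- $\langle w_\sigma,\Pi_{11}(a_k)\rangle\ge1$;
- $K_k(1,u_\sigma,\cdot)$ does not vanish near $y$.

These keys are independent of the query and of $\Gamma_t$. By Lemma C.3(I), a query is lucky with probability at most $D(q+e^{-D})$.

Suppose the query is not lucky. Then $\Gamma_t$ is both the true path and the simulated path. Let $\sigma>t$ lie on it, at level $k$. The path turns left at $\sigma$. This is not its last left turn, since otherwise it would turn right at $\sigma-1\ge t$.

Thus $\alpha_j\le7/2$ for some $j>k$, and $c_k=1$ near the query. The well of $\sigma$ therefore vanishes near the query. Moreover, in the range $\alpha_k<1$, the variable $\alpha_k$ enters (4) only through $m_k$. By Lemma 4.1, the true and simulated germs agree.

So the two runs coincide unless a simulated query is lucky. The simulated output is independent of the root's key, because $N<2^{D-1}$. It has $\alpha_1\ge6$ with probability at most $e^{-D}$. A union bound completes the proof. ∎

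**Proof of Theorem 4.4.** Take $H=1$. For $z=(z_1,\dots,z_D)\in\mathcal X$ and a unit vector $u\in\mathbb R^{d_0}$, let
$$K_k(c,u,z)=s\big(\langle u,z_k\rangle+11-12c\big).$$
The bounds on $p$ follow from Lemma 4.1 and the derivative estimates above. Lemma 4.3 applies with $q=e^{-D}$, by Lemma C.3(I).

Suppose (5) holds. Put $\varphi_0=1$ and $\varphi_k=\mathbb E_\nu K_k$. Condition (I) of Lemma 4.2 follows from $h\ge1$. Condition (II) holds because an open well equals $1$ on all of $\mathcal X$.

Let $s_j'$ denote $s'$ evaluated at the argument in $K_j$. It vanishes unless $\langle u_{\sigma_j},z_j\rangle\le2$. Choosing $z_j'=10u_{\sigma_j}$ in (5) therefore gives $8\sum_j\mathbb E_\nu[m_js'_j]\le\varrho$. Since $|\partial_kc_j|\le2$, it follows that
$$|\mathbb E_\nu\partial_kp-F_k|\le3\varrho .$$

If $\alpha_k\ge7$, then $\partial_kp=0$. Otherwise, form $\theta'$ by replacing $a_k$ with $10w_{\sigma_k}$. The first inequality in (5) then gives $\mathbb E_\nu\partial_kp\ge-\varrho/3$. Hence $F_k\ge-4\varrho=-\delta$, which is (III).

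Every solution thus has $\alpha_1\ge6$. By Lemma 4.3, the success probability, averaged over the keys, is at most $D(2/e)^D\le1/10$. ∎

**Proof of Theorem 4.5.** Here "poly" denotes a fixed power of $L$ whose exponent does not depend on $C$. We may assume $e^{\mathcal E}\ge L^C$, since otherwise there is nothing to prove.

*Step 1: The loss.* Set
$$D=\lceil L^2\rceil+1,\qquad W=16AD,\qquad \delta=10^{-4}D^{-3},\qquad \varrho_0=\frac{\delta^{3/2}}{22DL},$$
$$d=\big\lceil(20L^4/\varrho_0)^2\big\rceil,\qquad R=\sqrt d+18L^2/\varrho_0 .$$
For large $C$, we have $H\ge\mathcal E\ge1$ and $33LWe^{-\mathcal E}<1/2$.

Let $\kappa$ be the convolution of $\min\{(e^{Lx}-1)_+,\,e^H-1\}$ with a fixed smooth log-concave probability density on $[0,1]$, rescaled to $[0,1/L]$. Then $\kappa$ is smooth, nondecreasing and log-concave. It vanishes on $(-\infty,0]$ and equals $e^H-1$ on $[(H+1)/L,\infty)$. Furthermore,
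$$\kappa'\le L(1+\kappa),\qquad |\kappa''|\le O(L^2)(1+\kappa). \tag{12}$$
Define
$$Z(r)=\int\kappa(x-r)\phi(x)\,dx,\qquad \mathsf k_r(x)=\frac{\kappa(x-r)}{Z(r)}.$$
Let $x_*$ solve $\Psi(x_*)=2We^{-H}$. Put
$$r_1=x_*-\frac{H+1}L,\qquad r_0=-\frac{4L}{\sqrt\delta},\qquad r(c)=r_0+c\,(r_1-r_0).$$
Step 2 will show that $0<r_1\le L$. For $r\le r_1$, we have $Z(r)\ge(e^H-1)\Psi(x_*)\ge W$. So (10) implies
$$\sum_k\frac{m_k}{Z(r(c_k))}\le1\le h. \tag{13}$$

With unit keys $u\in\mathbb R^d$, use the wells
$$K_k(c,u,y)=\mathsf k_{r(c)}\big(\langle u,\Pi_R(y)\rangle\big)$$
in (4). The loss is
$$g(\theta,y)=\log p(\theta,y)+\Lambda\sum_k\int_0^{\|a_k\|}s(x-10)\,dx,$$
where $\Lambda=1+\sup\|\nabla_\theta\log p\|$. The supremum runs over all points and all keys. The second term is known to the algorithm, so queries to $g$ and to $p$ are equivalent.

*Step 2: The wells are hidden.* Let $v=\sqrt{2H}\le L$. The standard Gaussian tail bounds give $e^{-H}/(6v)\le\Psi(v)\le e^{-H}$. In particular, $r_1\le x_*\le v$.

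Put $\Delta=(H+2)/L$, so that $v-\Delta=\sqrt{2\mathcal E}-2/L\ge0$. Since $\sqrt{2\mathcal E}\le L/2$, we have $\Psi(v-\Delta)\le e^{1-\mathcal E}$. Log-concavity of $\Psi$ makes $\Psi(x-\Delta)/\Psi(x)$ nondecreasing in $x$. Therefore
$$\Psi(r_1-1/L)=\Psi(x_*-\Delta)\le2We^{-H}\,\frac{\Psi(v-\Delta)}{\Psi(v)}\le33LWe^{-\mathcal E}<\tfrac12 .$$
This also proves $r_1>0$.

A hidden well vanishes near $y$ unless $\langle u,\Pi_R(y)\rangle\ge r_1$. Our choice of $d$ ensures that $r_1(\sqrt d-2)/(R+1)\ge r_1-1/L$. By Lemma C.3(II), Lemma 4.3 applies with
$$q=66LWe^{-\mathcal E}. \tag{14}$$

*Step 3: Regularity.* By (12) and (13), $\|\nabla_yp\|\le Lp$ and $h\le p\le he^H$. Thus $g(\theta,\cdot)$ is $L$-Lipschitz and has oscillation at most $H$. Also, $g\ge0$ and $g(0,0)\le H+\log(D+1)$.

Differentiating $\Xi$ gives $0\le\Xi''\le2H(\Xi'+2Ae^{-H})$. Integrating this inequality shows that, on $(-\infty,16]$, both $\Xi'$ and $\Xi''$ are at most $\mathrm{poly}\cdot(\Xi+e^{-H})$. By (12), $|Z'|$ and $|Z''|$ are at most $\mathrm{poly}\cdot Z$ for $r\le r_1$.

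The first two derivatives of each term $m_kK_k$ are therefore bounded by
$$\mathrm{poly}\cdot\frac{(m_k+e^{-H})(1+\kappa)}Z\le\mathrm{poly}\cdot(m_kK_k+2)\le\mathrm{poly}\cdot p .$$
Hence the first two derivatives of $\log p$ are polynomially bounded, and so is $\Lambda$. For large $C$, the loss is $Q$-regular and $1/Q\le\varrho_0$.

*Step 4: Moving a well exerts almost no force.* Let $(\theta,\nu)$ be a $\varrho_0$-local equilibrium, and fix a level $j$. Abbreviate $u=u_{\sigma_j}$, $r=r(c_j)$ and $\ell=\langle u,\Pi_R(y)\rangle$. We claim that
$$\Big|\mathbb E_\nu\frac{m_j\,\partial_r\mathsf k_r(\ell)}p\Big|\le2\varrho_0. \tag{15}$$

Lemma C.1 provides a function $J$ with $J'(x)-xJ(x)=\partial_r\mathsf k_r(x)$ and $|J|\le\mathsf k_r$. The vector field $V=m_jJ(\ell)u/p$ satisfies $\|V\|\le1$, and
$$\operatorname{div}V+\langle V,\nabla_yg-y\rangle=\frac{m_j}p\big(J'(\ell)\,\partial_u\ell-\langle u,y\rangle J(\ell)\big). \tag{16}$$
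On the ball $\|y\|\le R$, this is exactly the integrand in (15).

By (12) and (13), $m_j|\partial_r\mathsf k_r(\ell)|/p\le3L$. Hence $m_j|J'(\ell)|/p\le3L+|\ell|$. Moreover, $\partial_u\ell\in[0,1]$, and $\ell$ lies between $0$ and $\langle u,y\rangle$. Outside the ball, the two integrands thus differ by at most $3L+|\langle u,y\rangle|$.

By Cauchy–Schwarz, Chebyshev's inequality and Lemma C.2(I), the expected difference is at most
$$6L\cdot\frac{3L}{R-\sqrt d}=\varrho_0 .$$
By Lemma C.2(II), the expectation of (16) has absolute value at most $\varrho_0$. This proves (15).

*Step 5: Applying the counter.* Put $\varphi_0=\mathbb E_\nu[1/p]$ and $\varphi_k=\mathbb E_\nu[K_k/p]$. Condition (I) of Lemma 4.2 holds with equality.

If $c_k=0$, then $K_k\ge1$ wherever $\langle u_{\sigma_k},y\rangle\ge-3L/\sqrt\delta$, because $\kappa$ takes its maximal value there. By Lemma C.2(I), this event has probability at least $1-\delta$. Since $p\ge1$, condition (II) follows.

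For (III), let $\bar F_k=\mathbb E_\nu\partial_k\log p$. The choice of $\Lambda$ forces $\|a_k\|<11$. So the $k$-th block of $\mathbb E_\nu\nabla_\theta g$ is
$$\bar F_kw_{\sigma_k}+\zeta a_k,$$
where $\zeta\ge0$, and $\zeta=0$ unless $\|a_k\|\ge10$. This block has norm at most $\varrho_0$. There are three cases.

- If $\alpha_k\ge7$, then $\bar F_k=0$.
- If $\zeta=0$ or $\alpha_k\le0$, taking the inner product with $w_{\sigma_k}$ gives $\bar F_k\ge-\varrho_0$.
- Otherwise, the component of $w_{\sigma_k}$ orthogonal to $a_k$ has length greater than $1/2$, so $|\bar F_k|\le2\varrho_0$.

The chain rule, (15) and $|\partial_kc_j|\le2$ give $|\bar F_k-F_k|\le4D(r_1-r_0)\varrho_0$. Since $r_1-r_0\le5L/\sqrt\delta$, we conclude that $F_k\ge-\delta$.

By Lemma 4.2, every locally $1/Q$-stationary decision has $\alpha_1\ge6$. The query budget is less than $e^{L^2/8}<2^{D-1}$. So Lemma 4.3 and (14) bound the average success probability by $D(66LW+1)/Q$, which is at most $1/10$ for large $C$. ∎

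**Proof of Corollary 4.6.** For the lower bound in (I), apply Theorem 4.5 with $L=H^2$, which gives $\mathcal E\ge H-1$. For (II), take $H=L^2/2$, which gives $\mathcal E=L^2/8$. Stationary points of $\Phi$ are locally stationary, so it remains to prove the upper bounds for finding them.

For a $Q$-regular loss, $\Phi\ge0$. Gaussian concentration gives $\Phi(0)\le3Q^2$. Differentiating twice gives $\|\nabla^2\Phi\|\le Q+Q^2\le2Q^2$.

Run stochastic gradient descent for $T$ steps with stepsize $\eta$. At each step, draw $i$ uniformly and draw $y$ within total variation distance $\varrho/(20Q)$ of $\pi_{\theta,i}$. The gradient estimate $\nabla_\theta g_i(\theta,y)$ has norm at most $Q$ and bias at most $\varrho/10$. The descent inequality gives
$$\frac1T\sum_{k<T}\mathbb E\|\nabla\Phi(\theta_k)\|^2\le\frac{6Q^2}{\eta T}+2\eta Q^4+\frac{\varrho^2}{100}.$$
The right side is at most $\varrho^2/10$ for suitable $\eta$ and $T=Q^{O(1)}$. A random iterate then succeeds with probability at least $9/10$.

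In case (I), draw the samples using the independence Metropolis chain with proposal $\gamma$. Its kernel dominates $e^{-H}\gamma$, so $\lceil e^H\log(20Q/\varrho)\rceil$ steps suffice per sample.

In case (II), use the following result of [9]. If $\psi$ is $L$-Lipschitz, then in any dimension the measure proportional to $e^\psi\gamma$ can be sampled exactly with $O((1+L)e^{L^2/8})$ expected value queries. Stopping the whole run at ten times its expected cost adds at most $1/10$ to the failure probability. ∎

## C Additional Results

**Lemma C.1 (Transport of a Well).** *The function*
$$J(x)=\frac1{\phi(x)}\int_{-\infty}^x\partial_r\mathsf k_r(t)\,\phi(t)\,dt$$
*satisfies $J'-xJ=\partial_r\mathsf k_r$ and $-\mathsf k_r\le J\le0$.*

*Proof.* The equation follows by differentiation. Let $\bar x$ be the mean of the probability density $\mathsf k_r\phi$. Gaussian integration by parts gives $Z'=-\bar xZ$, so
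$$\partial_r\mathsf k_r=\bar x\,\mathsf k_r-\mathsf k_r'.$$
By log-concavity, $\partial_r\mathsf k_r/\mathsf k_r$ is nondecreasing where $\mathsf k_r>0$. It has mean zero under $\mathsf k_r\phi$, so $J\le0$. Finally,
$$\big(J(x)+\mathsf k_r(x)\big)\phi(x)=\int_{-\infty}^x(\bar x-t)\,\mathsf k_r(t)\,\phi(t)\,dt\ge0. \qquad∎$$

**Lemma C.2 (Small Fisher Divergence).** *Let $\pi\propto e^\psi\gamma$, where $\psi$ is smooth and $L$-Lipschitz with $L\ge2$. Suppose $\mathrm{FD}(\nu\|\pi)\le\varrho^2\le1$.*

*(I) For every unit vector $u$, both $\langle u,y\rangle$ and $\|y\|-\sqrt d$ have $L^2(\nu)$ norm at most $3L$.*

*(II) If $V$ is smooth, $\|V\|\le1$, and $\operatorname{div}V$ grows at most linearly, then*
$$\big|\mathbb E_\nu[\operatorname{div}V+\langle V,\nabla\psi-y\rangle]\big|\le\varrho .$$

*Proof.* The Gaussian transport and log-Sobolev inequalities [21] give
$$\mathcal W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)\le\mathrm{FD}(\nu\|\gamma)\le(L+1)^2 .$$
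Both functions in (I) are $1$-Lipschitz and have $L^2(\gamma)$ norm at most $\sqrt2$. For the second, this follows from $(\|y\|-\sqrt d)^2\le(\|y\|^2-d)^2/d$. This proves (I).

Since $\nu$ has a finite second moment, integration by parts with a cutoff shows that the expectation in (II) equals $-\mathbb E_\nu\langle V,\nabla\log(d\nu/d\pi)\rangle$. Cauchy–Schwarz gives the bound. ∎

**Lemma C.3 (Spherical Caps).** *Let $u$ be uniform on the unit sphere of $\mathbb R^d$, with $d>4$, and let $x>0$. Then*

*(I) $\mathbb P(u_1\ge x)\le e^{-dx^2/2}$;*

*(II) $\mathbb P(u_1\ge x)\le2\,\Psi\big(x(\sqrt d-2)\big)$.*

*Proof.* Part (I) is [22, Lemma 2.2]. For (II), write a standard Gaussian vector as $\xi=\|\xi\|u$, with independent factors. Chebyshev's inequality gives $\mathbb P(\|\xi\|\ge\sqrt d-2)\ge1/2$. On this event, $u_1\ge x$ implies $\xi_1\ge x(\sqrt d-2)$. ∎
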